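# Generic I/O Structure Recovery from Asynchronous Measurements of Self-Dependent Discrete or Gaussian Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Costanzo and Yağan showed that the input/output (I/O) structure of a network with contemporaneous causality can be recovered, up to some orientations, when every variable is measured at every time step. This paper replaces that requirement by the condition that each variable is measured infinitely often, at known times. These times may be irregular, arbitrarily far apart, and never shared by two sensors. We consider stationary systems of finite memory $L$ in which each variable depends on its own last $L$ values. The dynamics are either nonlinear on finite alphabets or linear and Gaussian. For every such structure and almost every choice of parameters, the law of the measurements determines all lagged links, all contemporaneous adjacencies, and every orientation that Inductive Causation obtains from complete data. One exceptional null set serves for all schedules. Examples show that neither self-dependence nor the exceptional set can simply be omitted.**

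***Index Terms*—Aliasing, asynchronous sampling, causal discovery, graphical models, identifiability, time series**

## NOMENCLATURE

| | |
|---|---|
| $[p]$ | The set $\{0,\dots,p-1\}$. |
| $[A,B]$ | The commutator $AB-BA$. |
| $\mathbf 1$, $e_j$ | The all-ones vector; a coordinate vector. |

## I. INTRODUCTION

Sensors in a large network seldom report together. They run at different rates, sleep to save energy, and lose packets. An operator who plans an intervention still needs to know which process drives which at the time scale of the dynamics. This paper asks when such records contain that information.

Costanzo and Yağan [1] model the network as a Causal Dynamic Graph (CDG). Their main theorem concerns complete measurements. It states that their Extended Directed Information (EDI) algorithm finds the same lagged links and contemporaneous adjacencies as Inductive Causation (IC) [2], along with some of IC's orientations. They also show that subsampling can make one structure imitate another, an effect they call *causal aliasing*. They leave structure learning open under both periodic and nonuniform sampling.

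We extend their conclusion to every schedule that measures each variable infinitely often, and we obtain all of IC's orientations. The price is a restriction on the system. It must have finite memory, be self-dependent, be discrete or linear Gaussian, and avoid a null set of parameters. Exceptional parameters already arise with complete measurements, where independence-based methods rely on faithfulness [3].

The proof first shows that any system fitting the measurements arises from the true one by multiplying its eigenvalues by roots of unity. With memory at least two, this leaves no ambiguity beyond signs. With memory one, different systems can fit the measurements, and they can contain spurious links. Generically, however, none of them loses a true link or hides a true collider. This is enough to identify the structure.

Sections II and III give background and review earlier work. Section IV defines the model. Section V contains the algorithm and its proof. Section VI gives examples and a consistent estimator for a special case, and Section VII concludes.

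## II. BACKGROUND ON DYNAMIC GRAPHICAL MODELS

Fix $p$ variables and a memory $L\ge1$. The node $(j,\ell)\in[p]\times\{0,\dots,L\}$ stands for $x_j[t-\ell]$. It is *present* if $\ell=0$ and *past* otherwise. Let $\mathcal V^-$ be the set of past nodes.

**Definition 1.** A **window structure** is a directed acyclic graph $\mathcal G$ on these nodes in which every arrow ends at a present node. It is **self-dependent** if $(j,\ell)\to(j,0)$ for all $j$ and all $1\le\ell\le L$.

In a CDG with structure $\mathcal G$, each $x_j[t]$ is a fixed function of its parents and an independent noise. The I/O structure of [1] has a causal part $\mathcal G^C$, with $i\to j$ if $(i,\ell)\to(j,0)$ for some $\ell\ge1$. It also has an instantaneous part $\mathcal G^I$, with $i\to j$ if $(i,0)\to(j,0)$.

**Definition 2.** An **open collider** is a triple $u\to w\leftarrow v$ with $u,v$ nonadjacent. The **completed pattern** $\mathcal G^*$ has the adjacencies of $\mathcal G$. An edge of $\mathcal G^*$ is directed exactly when its direction is the same in all window structures with the adjacencies and open colliders of $\mathcal G$.

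This is what IC, aided by time order, recovers from complete and faithful data [2], [4]. It determines $\mathcal G^C$ and the skeleton of $\mathcal G^I$. By [1, Theorem 1], it contains every orientation found by EDI.

**Definition 3.** Let $u\ne v$ be nodes with $v$ present, and let $S$ be a set of present nodes other than $u,v$. The **statement** $\sigma(u,v,S)$ is
$$x_u\perp\!\!\!\perp x_v\mid x_C,\qquad C=(\mathcal V^-\setminus\{u\})\cup S. \tag{1}$$
It is **excluded** by $\mathcal G$ if $u,v$ are adjacent or have a common child in $S$.

To each excluded statement we attach a present node $w$ and a set $A$ of its parents.

- In the *adjacent case*, name the nodes so that $u\to v$, and put $w=v$ and $A=\{u\}$.
- In the *collider case*, $u,v$ are nonadjacent, $w\in S$ is a common child, and $A=\{u,v\}$.

## III. LIMITATIONS OF EXISTING METHODS

### A. Complete Measurements

EDI and the methods of Runge [5] and Assaad et al. [6] allow contemporaneous effects. They test independence among consecutive values of the variables. Under sparse sampling those values may never be observed together.

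### B. Incomplete Measurements

Purely graphical methods for subsampled data generally return several possible structures [7]. Three identification results are closest to ours.

- Tank, Fox and Shojaie [8], extending Gong et al. [9], identify first-order linear systems with contemporaneous effects. They need non-Gaussian noise and periodic schedules with instants at which all variables are measured.
- Liu et al. [10] use self-dependence to identify nonlinear systems under smoothness and completeness conditions. Their mechanisms are nonparametric, which ours are not. They assume memory one, no contemporaneous effects, and simultaneous periodic sampling.
- Anderson et al. [11] prove generic identifiability of vector autoregressions when some components are measured at every step.

Aliasing in scalar autoregressions is studied in [12], [13]. Reiter [14] identifies effects from temporally incomplete data when the graph is given. Barsotti et al. [15] use known zeros of a transition matrix to recover it from a chain whose whole state is seen at random times.

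None of these results covers arbitrary asynchronous schedules, or identifies contemporaneous structure in a subsampled nonlinear system. Note also that sparse systems form a null set among all systems. Genericity must therefore be proved within each structure.

## IV. THE SAMPLED CAUSAL DYNAMIC GRAPH MODEL

We consider two classes of stationary CDGs with structure $\mathcal G$.

- **Discrete class.** Variable $j$ takes values in $\mathbb Z_{q_j}$, with $q_j\ge2$. The parameter $\theta$ lists arbitrary positive probability tables for each $x_j[t]$ given its parents.
- **Linear class.** Each $x_j[t]$ is a linear combination of its parents plus independent centered Gaussian noise. The parameter $\theta$ lists the coefficients and the positive noise variances. The system is stable.

In both classes the parameter set $\Theta(\mathcal G)$ is open in a real affine space. "Null" and "almost every" refer to Lebesgue measure on that space.

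**Definition 4.** A **schedule** is a family of known infinite sets $O_j\subseteq\mathbb N$, $j\in[p]$. The **measured law** is the joint law of $\{x_j[t]:j\in[p],\ t\in O_j\}$.

**Definition 5.** A **candidate** is a stationary process with the same measured law as the true system, of the following kind. In the discrete class it is any Markov chain of order at most $L$ on the same alphabets. In the linear class it is any stable centered Gaussian vector autoregression of order at most $L$ with nonsingular innovation covariance.

A statement is **tenable** if it holds in at least one candidate.

Tenability depends only on the measured law. Candidates need not be generic, faithful, or self-dependent.

## V. RECOVERING THE I/O STRUCTURE OF SAMPLED SYSTEMS

### A. The Sampled EDI Algorithm

As in [1], the algorithm interprets independence information supplied to it. Its collider rule examines all separating sets, an idea taken from conservative causal search [16].

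> **Algorithm 1** Sampled EDI
>
> 1. For each pair $u,v$ with $v$ present, join $u$ and $v$ if no $\sigma(u,v,S)$ is tenable. Direct edges from past nodes to present nodes.
> 2. For each such pair left nonadjacent and each present common neighbor $w$, orient $u\to w\leftarrow v$ if no tenable $\sigma(u,v,S)$ has $w\in S$.
> 3. Consider the window structures with these adjacencies and, among the triples of step 2, exactly these colliders. Orient every edge on which they all agree.

### B. Statement of Correctness

**Theorem 1.** *Let $\mathcal G$ be a self-dependent window structure with memory $L\ge1$, and fix the discrete or the linear class. There is a null set $\mathcal N\subset\Theta(\mathcal G)$ such that the following hold for every $\theta\notin\mathcal N$ and every schedule.*

1. *Algorithm 1 returns $\mathcal G^*$. Thus the measured law determines $\mathcal G^C$, the skeleton of $\mathcal G^I$, and all orientations that IC finds from complete data.*
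2. *If $L\ge2$, every discrete candidate has the law of the true system. Every linear candidate has the law of $(\epsilon_j^{\,t-k_j}x_j[t])_{j,t}$ for some signs $\epsilon_j$ and integers $k_j$.*
3. *No candidate has order less than $L$, so the measured law also determines $L$.*
4. *There is a finite $T$, depending only on the schedule, $L$, and the class and its alphabets, such that the law of the measurements up to time $T$ determines the set of candidates.*

The proof occupies the rest of this section. Its graphical part is short.

**Lemma 1.** *If no excluded statement is tenable, Algorithm 1 returns $\mathcal G^*$.*

*Proof.* By hypothesis, adjacent nodes are joined. Let $u,v$ be nonadjacent with $v$ present. After exchanging them if necessary, $u$ is not a descendant of $v$. Let $S$ consist of the present ancestors of $u$ or $v$, other than $u,v$.

The set $C$ in (1) contains the parents of $v$ and no descendant of $v$. The parental Markov property [2] therefore gives $\sigma(u,v,S)$ in the true system, which is a candidate. Hence step 1 is correct.

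A present common neighbor that is not a collider is a parent of $u$ or $v$, so it lies in this $S$. A common child lies in no tenable separating set. Hence step 2 is correct, and step 3 gives $\mathcal G^*$ by definition. □

### C. The Form of an Alias

Take the last $L$ values of all variables as the state. In the discrete class, let $N=\prod_jq_j^L$, let $P$ be the $N\times N$ transition matrix, and let $\pi>0$ be its stationary law. Let $D_j(f)$ be the diagonal matrix of multiplication by $f(x_j[t])$. For $t_1\le\dots\le t_n$ and $h_a=t_{a+1}-t_a$,
$$\mathbb E\prod_{a=1}^nf_a(x_{j_a}[t_a])=\pi^\top D_{j_1}(f_1)P^{h_1}D_{j_2}(f_2)\cdots P^{h_{n-1}}D_{j_n}(f_n)\mathbf 1. \tag{2}$$
The state is a shift register. So if $P$ is invertible,
$$P^{-\ell}D_j(f)P^{\ell}\ \text{ is multiplication by }f(x_j[t-\ell]),\qquad 0\le\ell<L. \tag{3}$$

In the linear class, let $N=pL$, let $P$ be the companion matrix, and let $\Gamma\succ0$ be the state covariance. With $e_j$ selecting $x_j[t]$,
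$$\gamma_{ij}(h):=\mathbb E\,x_i[t+h]x_j[t]=e_i^\top P^h\Gamma e_j,\qquad h\ge0. \tag{4}$$

In both classes $P$ is polynomial in $\theta$, since $\mathcal G^I$ is acyclic. Primes denote the corresponding objects of a candidate.

Call $\theta$ *regular* if, for every $K\ge1$, the matrix $P^K$ has $N$ distinct nonzero eigenvalues. We then write $P=\sum_r\lambda_r\Pi_r$ for the spectral decomposition.

Proving a generic property from a single witness is a standard method [17]. De Bruijn cycles serve as witnesses for hidden Markov models in [18].

**Lemma 2.** *Almost every $\theta$ is regular.*

*Proof.* For each $K$, it suffices to find one complex parameter at which $\det P$ and the discriminant of $P^K$ are nonzero. We use *decoupled* parameters, in which each variable depends only on its own past. In the linear class these give arbitrary eigenvalues.

In the discrete class they give $P=\bigotimes_jP_j$. Let $n=q_j^L$. There is a cycle of shift transitions through all $n$ words of length $L$, called a de Bruijn cycle [19]. Let $P_j$ follow it, except that it stays at the all-zero word with probability $\xi_j$. Its characteristic polynomial is
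$$\lambda^n-\xi_j\lambda^{n-1}-(1-\xi_j).$$
At $\xi_j=0$ the roots are the $n$th roots of unity. Their logarithmic derivatives $(\lambda^{-1}-1)/n$ are distinct. Hence the ratio of two eigenvalues of $P$ with different indices is a nonconstant holomorphic function of $(\xi_j)_j$. For generic small $\xi$, none of these ratios has $K$th power one. □

We use the following form of the Skolem–Mahler–Lech theorem [20]. For earlier work on observing linear systems at irregular times, see [21].

**Fact 1.** *Let $\rho_1,\dots,\rho_d$ be nonzero complex numbers such that no $\rho_a/\rho_b$ with $a\ne b$ is a root of unity. If $g_1,\dots,g_d$ are polynomials and $\sum_ag_a(s)\rho_a^s=0$ for infinitely many integers $s$, then every $g_a$ is zero.*

**Lemma 3.** *Let $\theta$ be regular, and fix a schedule and a candidate. There are integers $k_j$ and roots of unity $z_r$ such that the eigenvalues of $P'$ are the $z_r\lambda_r$ and the following hold. Put $Z=\sum_rz_r\Pi_r$ and $W=PZ$.*

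*(a) In the discrete class, $z_r=1$ when $\lambda_r=1$. The candidate's moments at all times are given by (2), with $P$ replaced by $W$ and $D_j(f)$ replaced by $\widetilde D_j(f)=Z^{-k_j}D_j(f)Z^{k_j}$. If $L\ge2$, then for all $j$ and $f$,*
$$[D_j(f),\,W^{-1}D_j(f)W]=0. \tag{5}$$

*(b) In the linear class, put $c_{ij,r}=e_i^\top\Pi_r\Gamma e_j$. Then*
$$\gamma'_{ij}(h)=\sum_rc_{ij,r}\,\lambda_r^h\,z_r^{\,h-k_i+k_j},\qquad h\ge0. \tag{6}$$
*If $L\ge2$, then for all $j$,*
$$\sum_rc_{jj,r}\big(z_r\lambda_r-(z_r\lambda_r)^{-1}\big)=0. \tag{7}$$

*Proof.* 1) *Reduction to arithmetic progressions.* The nonzero eigenvalues of $P$ and $P'$ generate a finitely generated abelian group. Let $K$ be the order of its torsion subgroup. The $K$th powers of its elements form a torsion-free group. Choose $k_j$ so that $O_j$ contains infinitely many times congruent to $k_j$ modulo $K$.

Fix a moment of the form (2) or (4). When all gaps are at least $N$, the true moment minus the candidate's moment is an exponential polynomial $F(t_1,\dots,t_n)$ with bases in this group. Regard $F$ as a function on $\mathbb Z^n$, and restrict each $t_a$ to the class of $k_{j_a}$ modulo $K$.

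Call $(t_1,\dots,t_b)$ admissible if each $t_a\in O_{j_a}$ and the gaps are at least $N$. The function $F$ vanishes on admissible $n$-tuples. Suppose it vanishes whenever the first $b$ times are admissible. Fix $b-1$ admissible times and arbitrary $t_{b+1},\dots,t_n$ in their classes. Then $F$ vanishes for infinitely many $t_b$ in its class. By Fact 1, it vanishes for all of them. Downward induction on $b$ gives
$$F(t_1,\dots,t_n)=0\quad\text{whenever }t_a\equiv k_{j_a}\!\!\pmod K\text{ for all }a. \tag{8}$$

2) *Discrete class.* Expand (2) as $\sum c(r_1,\dots,r_{n-1})\prod_a\lambda_{r_a}^{h_a}$, where
$$c(r_1,\dots,r_{n-1})=\pi^\top D_{j_1}(f_1)\Pi_{r_1}\cdots\Pi_{r_{n-1}}D_{j_n}(f_n)\mathbf 1.$$
The matrix words appearing here span the algebra $\mathcal A$ generated by the $D_j(f)$ and the $\Pi_r$. By (3), $\mathcal A$ contains all diagonal matrices. Thus $\pi^\top\mathcal A$ contains all row vectors and $\mathcal A\mathbf 1$ contains all column vectors. In particular, every index $r$ occurs in some nonzero coefficient.

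The numbers $\lambda_r^K$ are distinct. By (8) and the uniqueness of exponential polynomial expansions, each is the $K$th power of an eigenvalue of $P'$. So $P'$ has $N$ distinct eigenvalues $z_r\lambda_r$, with $z_r^K=1$. One of them is $1$, and regularity forces it to correspond to $\lambda_r=1$. Comparing coefficients in (8) gives
$$c'(r_1,\dots,r_{n-1})=c(r_1,\dots,r_{n-1})\prod_az_{r_a}^{\,k_{j_a}-k_{j_{a+1}}}.$$
Equivalently, for every noncommutative polynomial $H$,
$$\pi'^\top H(D,\Pi')\mathbf 1=\pi^\top H(\widetilde D,\Pi)\mathbf 1. \tag{9}$$
This proves the moment formula.

The $\widetilde D_j(f)$ and the $\Pi_r$ also generate $\mathcal A$. Multiplying $H$ on both sides by arbitrary words in (9) therefore shows that $H(D,\Pi')=0$ implies $H(\widetilde D,\Pi)=0$. If $L\ge2$, then $D_j(f)$ commutes with $P'^{-1}D_j(f)P'$, by (3) for the candidate. Hence $\widetilde D_j(f)$ commutes with $W^{-1}\widetilde D_j(f)W$. Conjugating by $Z^{k_j}$ gives (5).

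3) *Linear class.* For each $r$, some $c_{ij,r}$ is nonzero. Indeed, a right eigenvector of an invertible companion matrix has a nonzero first block. A left eigenvector cannot annihilate every $\Gamma e_j$, because the columns of the invertible matrix $\Gamma$ are the vectors $P^\ell\Gamma e_j$ with $0\le\ell<L$.

Comparing coefficients in (8) now gives the eigenvalues of $P'$ and (6). If $L\ge2$, the row $e_j^\top P'^{-1}$ selects $x_j[t-1]$. Thus $e_j^\top P'^{-1}\Gamma'e_j=e_j^\top P'\Gamma'e_j$, which is (7). □

We next allow complex parameters, still requiring probability tables to sum to one. Let $\mathcal U$ be the set on which $P$ has distinct nonzero eigenvalues. In the linear class we also require $\lambda_r\lambda_s\ne1$ for all $r,s$, so that the Lyapunov equation defines $\Gamma$. The set $\mathcal U$ is the complement of an algebraic hypersurface, so it is connected.

Ordering the eigenvalues gives a finite covering $\widehat{\mathcal U}\to\mathcal U$. In the discrete class we always list the eigenvalue $1$ first. The quantities $\lambda_r,\Pi_r,\pi,\Gamma$ are holomorphic on $\widehat{\mathcal U}$.

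**Lemma 4.** *Fix countably many holomorphic functions on $\widehat{\mathcal U}$. For almost every $\theta\in\Theta(\mathcal G)$, any of them that vanishes at a point above $\theta$ vanishes on the whole component of that point. Every component projects onto $\mathcal U$.*

*Proof.* Suppose a function is not identically zero on a component. Then it is not identically zero on any local sheet of that component, so its real zeros on the sheet form a null set. Countably many sheets cover the component. The last claim holds for every covering of a connected manifold. □

A **twist** consists of a component of $\widehat{\mathcal U}$, roots of unity $(z_r)$, and integers $(k_j)$. In the discrete class, the root attached to the eigenvalue $1$ is $1$. A twist *satisfies* an identity if the identity holds throughout its component. There are countably many twists. Lemma 4 will therefore let us test them at whichever complex parameters are convenient.

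### D. Memory at Least Two

**Lemma 5.** *In the discrete class with $L\ge2$, suppose a twist satisfies (5) for every $j$, with $f$ the indicator of the symbol $1$. Then $Z=I$.*

*Proof.* Suppose that $z$ is not constant.

1) *Reduction to one variable.* At a decoupled point of $\mathcal U$, the eigenvalues are indexed by tuples $r=(r_j)_j$. For some $j$ and some fixed values of the other indices, the map $r_j\mapsto z_r$ is not constant.

Restrict (5) to the invariant subspace obtained by fixing the corresponding eigenvectors of the other tensor factors. This gives (5) for the single variable $j$, with nonconstant multipliers. It holds for all matrices near $P_j$ that have unit row sums and are supported on shift transitions. Write $n=q_j^L$ and $D=D_j(f)$.

The condition on row sums can be dropped. Any nearby matrix with this support has an eigenvalue near $1$ with an eigenvector near $\mathbf 1$. A scaling and a diagonal conjugation then give it unit row sums, and neither operation affects (5).

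The matrices with this support and distinct nonzero eigenvalues form a connected set. We may therefore continue (5) analytically to the family
$$M(\xi)=R+\xi\,e_0e_0^\top.$$
Here $R$ is the permutation matrix of a de Bruijn cycle. The states are numbered $0,\dots,n-1$ along the cycle, starting at the all-zero word.

2) *Two eigenvalues with different multipliers collide.* The eigenvalues of $M(\xi)$ solve $\xi=\lambda-\lambda^{1-n}$. This rational function has $n$ simple finite critical points, namely the zeros of
$$\eta(\lambda)=\lambda^n+n-1.$$
Its critical values $n\lambda/(n-1)$ are distinct and have equal modulus. Along the segment from $0$ to each of them, exactly two eigenvalues merge at the endpoint.

The resulting transpositions generate the monodromy group. This group is transitive, since the punctured $\lambda$-plane is connected. As $z$ is not constant, some merging pair $\lambda_r,\lambda_s$ has $z_r\ne z_s$.

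3) *Contradiction.* The right and left eigenvectors for $\lambda$ are
$$\varphi=(\lambda^n,\lambda,\dots,\lambda^{n-1})^\top,\qquad\psi=(1,\lambda^{-1},\dots,\lambda^{1-n})^\top.$$
The spectral projection is $\varphi\psi^\top/\eta(\lambda)$. As the pair merges, all other projections stay bounded, and hence so does $\Pi_r+\Pi_s$. Consequently
$$\eta(\lambda_r)\,W^{\pm1}\longrightarrow(z_r^{\pm1}-z_s^{\pm1})\,\lambda^{\pm1}\varphi\psi^\top,$$
where the right side is evaluated at the critical point. Multiplying (5) by $\eta(\lambda_r)^2$ and taking the limit gives
$$(\psi^\top D\varphi)\,[D,\varphi\psi^\top]=0.$$
But $\psi^\top D\varphi=n/q_j$, the number of words whose newest symbol is $1$. The commutator is also nonzero, since $D$ is a nonscalar diagonal matrix and $\varphi\psi^\top$ has no zero entry.

Thus $z$ is constant. Its value at the eigenvalue $1$ is $1$. □

**Lemma 6.** *In the linear class with $L\ge2$, suppose a twist satisfies (7) for every $j$. Then $Z=\pm I$ on the block of $P$ belonging to each weakly connected component of $\mathcal G^C\cup\mathcal G^I$.*

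*Proof.* Consider a scalar autoregression with unit noise variance and distinct nonzero roots $\lambda_1,\dots,\lambda_n$. Taking residues of its spectral density gives $\gamma(h)=\sum_rc_r\lambda_r^h$, where
$$c_r=\frac{\lambda_r^{n-1}}{\prod_{s\ne r}(\lambda_r-\lambda_s)\prod_s(1-\lambda_r\lambda_s)}.$$
Suppose these coefficients satisfy (7) on an open set of roots, and hence as a rational identity. Along $\lambda_r=\lambda_s=\lambda$, the coefficients $c_r,c_s$ have simple poles with opposite residues. So
$$z_r\lambda-(z_r\lambda)^{-1}=z_s\lambda-(z_s\lambda)^{-1}$$
for generic $\lambda$, which gives $z_r=z_s$. Along $\lambda_r=1$, only $c_r$ has a pole, which gives $z_r^2=1$.

Apply this near a decoupled point. It shows that $z$ equals one sign $\epsilon_j$ on all roots of variable $j$.

Now give one arrow $(i,\ell)\to(j,0)$ with $i\ne j$ a small coefficient $b$. The eigenvalues do not change. The function $\gamma_{jj}$ gains a multiple of $b^2$ times the covariance of the scalar autoregression whose roots are those of $i$ and $j$ together. The same argument with $n=2L$ gives $\epsilon_i=\epsilon_j$.

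Finally, the blocks of $P$ are present for all parameters, so continuation never moves an eigenvalue to another block. □

**Lemma 7.** *For almost every $\theta$, the true system satisfies no excluded statement.*

*Proof.* We use the usual argument for generic faithfulness [3]. A statement is equivalent to the vanishing of certain rational functions of $\theta$. One parameter at which it fails is therefore enough.

In the discrete class, make all tables uniform except that of $w=(j,0)$. With $g=1_{\{0\}}-1_{\{1\}}$, let that table be
$$\frac1{q_j}\Big(1+\frac12\,g(x_w)\prod_{a\in A}g(x_a)\Big).$$
In the linear class, use unit noise variances, a small nonzero coefficient on each arrow from $A$ to $w$, and zero coefficients elsewhere. In either class, the conditional law of $x_v$ given $(x_u,x_C)$ depends on $x_u$. □

### E. Memory One

When $L=1$, nontrivial twists can produce candidates, as Example 1 below shows. We prove that no twist satisfies an excluded statement. Fix such a statement and write $w=(j,0)$.

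In the discrete class, write $x,y$ for the past and present vectors. For $r\in\prod_m\mathbb Z_{q_m}$, put
$$\chi_r(x)=\prod_m\omega_m(x_m)^{r_m},\qquad\omega_m(x_m)=e^{2\pi\sqrt{-1}\,x_m/q_m}.$$
A twist defines a complex measure $Q(x,y)$ through its Fourier coefficients:
$$\widehat Q(a,b):=\sum_{x,y}Q(x,y)\chi_a(x)\chi_b(y)=\pi^\top\Big(\prod_m\widetilde D_m(\omega_m^{a_m})\Big)W\Big(\prod_m\widetilde D_m(\omega_m^{b_m})\Big)\mathbf 1. \tag{10}$$
In both products we place the factor with $m=j$ leftmost. For a candidate, $Q$ is its law at two consecutive times, by Lemma 3. In terms of marginals, the statement reads
$$Q(x_u,x_v,x_C)\,Q(x_C)=Q(x_u,x_C)\,Q(x_v,x_C). \tag{11}$$

**Lemma 8.** *In the discrete class with $L=1$, no twist satisfies (11) for an excluded statement.*

*Proof.* 1) *Base point.* Let $0<\delta\le1/2$. Choose decoupled complex tables with
$$P_0\chi_r=\lambda_r\chi_r,\qquad\lambda_r=\prod_m\lambda_{m,r_m},\qquad\lambda_{m,0}=1.$$
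Let the remaining $\lambda_{m,d}$ be powers of $\delta$ whose exponents are distinct powers of two. Let $\lambda_{j,1}$ be the smallest of them. The $\lambda_r$ are then distinct integer powers of $\delta$, so this point lies in $\mathcal U$.

At this point $|\widehat Q(a,b)|=\lambda_b\,1_{\{a+b=0\}}$. Hence $Q$ tends to the uniform law as $\delta\to0$.

2) *Perturbation.* At most one of $u,v,w$ is a past node. Put $\alpha=e_i$ if that node is $(i,1)$, and $\alpha=0$ if there is none. Let $\beta$ be the sum of the $e_m$ over the present nodes $(m,0)\in\{u,v,w\}$. Then $\beta_j=1$.

Add $(\varepsilon/q_j)\chi_\alpha(x)\chi_{-\beta}(y)$ to the table of $w$. This term involves only $w$ and its parents, and it sums to zero over $y_j$. The transition matrix becomes $P_0+\varepsilon\Delta$, where
$$\Delta\chi_s=1_{\{s_j=1\}}\,\lambda_{s-\beta}\,\chi_{s-\beta+\alpha}.$$
Let $J(a,b)$ be the derivative of $\widehat Q(a,b)$ at $\varepsilon=0$. We claim that, uniformly over twists, as $\delta\to0$,
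$$J(a,b)=O(1)\ \text{ for all }a,b,\qquad|J(-\alpha,\beta)|\to1. \tag{12}$$

3) *Proof of (12).* If $\alpha=\beta$, then $\Delta$ is diagonal in the character basis and only the eigenvalues move. Thus $|J(a,b)|=\Delta_{bb}\,1_{\{a+b=0\}}$, which gives (12).

Let $\alpha\ne\beta$. Then $\Delta$ has zero diagonal, so the eigenvalues have zero derivative. In the character basis, the eigenvector matrix can be taken to be $I+\varepsilon X+O(\varepsilon^2)$. The only nonzero entries of $X$ have $s_j=1$ and $r=s-\beta+\alpha$, and they satisfy
$$X_{rs}=\frac{\lambda_{r-\alpha}}{\lambda_s-\lambda_r},\qquad|X_{rs}|\le\frac{2\lambda_{r-\alpha}}{\lambda_r}. \tag{13}$$

In the eigenbasis, (10) is the $(0,0)$ entry of a matrix product. Differentiation inserts $\pm X$ immediately before or after one multiplication operator. Each multiplication operator shifts one coordinate of the index, and the powers of $Z$ contribute factors of modulus one.

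Read a term from right to left, starting at index $0$. If it is nonzero, its modulus is $\lambda_c|X_{rs}|$, where $c$ is the index on which $W$ acts. There are four possible positions for $X$.

- (i) *Before the right-hand $j$-factor acts.* The $j$-coordinate is still zero, so the term vanishes.
- (ii) *Between that factor and $W$.* Then $c=r$, so the modulus is at most $2$.
- (iii) *Between $W$ and the left-hand $j$-factor.* Then $c_j=s_j=1$, so $\lambda_c\le\lambda_{j,1}$. By (13), the modulus is at most $2\lambda_c$ if $\alpha=0$, and at most $2\lambda_c/\lambda_{i,r_i}\le2$ if $\alpha=e_i$.
- (iv) *After all factors.* Then $r=0$, so the modulus is at most $2\lambda_c$.

This proves the first part of (12).

Now take $(a,b)=(-\alpha,\beta)$. Terms of types (iii) and (iv) have $c=\beta$ and modulus at most $2\delta$. For type (iii) this holds because $\lambda_\beta=\lambda_{i,r_i}$ would force $\alpha=\beta=e_j$.

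There is exactly one term of type (ii). It has $s=\beta$ and $r=\alpha$, so its modulus is $\lambda_\alpha/|\lambda_\alpha-\lambda_\beta|$. Since $\lambda_\beta\le\lambda_{j,1}\le\lambda_\alpha$ and $\alpha\ne\beta$, we have $\lambda_\beta/\lambda_\alpha\le\delta$. The modulus therefore tends to one.

4) *Contradiction.* Suppose the twist satisfies (11). Differentiate at $\varepsilon=0$, and let $\delta\to0$ along a subsequence on which $J$ converges. Since $Q$ tends to the uniform law, the limiting derivative of $Q(x_u,x_v,x_C)$ is a function of $(x_u,x_C)$ plus a function of $(x_v,x_C)$.

The character $\chi_{-\alpha}(x)\chi_\beta(y)$ involves only $u$, $v$ and nodes of $C$, and it is nontrivial in both $u$ and $v$. Its sum against such a function is zero. This contradicts (12). □

In the linear class, a twist defines a symmetric $2p\times2p$ window matrix $\Sigma$ through (6) with $h=0,1$. For simultaneous values of $j$ and another variable $m$, we use $\gamma'_{mj}(0)$. For other simultaneous pairs we fix either order. For a candidate, $\Sigma$ is its window covariance, and the statement reads
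$$\det\Sigma_{\{u\}\cup C,\ \{v\}\cup C}=0. \tag{14}$$

**Lemma 9.** *In the linear class with $L=1$, no twist satisfies (14) for an excluded statement.*

*Proof.* Use unit noise variances. Give the arrows from $A$ to $w$ a small coefficient $b>0$, and give all other arrows between distinct variables coefficient zero. The eigenvalues of $P$ are then the self-coefficients $\lambda_m$.

We send those not already fixed to zero, starting with $\lambda_j$ if it is free. We pass to subsequences to keep the multipliers fixed. The twist leaves variances unchanged and multiplies each mode of any other covariance by a number of modulus one. For $m\ne j$, variable $m$ is autonomous, so $\gamma_{mj}$ contains only the mode $\lambda_m$.

Suppose first that $(j,1)\notin A$. Let $b_{m\ell}$ be the coefficient of $(m,\ell)\to w$. As $\lambda_j\to0$ the spectrum remains simple. With $\kappa_m=(1-\lambda_m^2)^{-1}$, the limiting covariances are
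$$\begin{aligned}
\gamma_{mj}(h)&=\kappa_m(b_{m0}+b_{m1}\lambda_m)\lambda_m^h,&&h\ge0,\\
\gamma_{jm}(h)&=\kappa_m(b_{m0}\lambda_m+b_{m1})\lambda_m^{h-1},&&h\ge1,\\
\gamma_{jj}(h)&=\sum_{m\ne j}\kappa_m(b_{m0}\lambda_m+b_{m1})(b_{m0}+b_{m1}\lambda_m)\lambda_m^{h-1},&&h\ge1.
\end{aligned}$$
Twist these expressions term by term, and then let the $\lambda_m$ tend to zero.

Suppose next that $u=(j,1)$, so that $\lambda_j=b$. In the adjacent case the variables are decoupled. In the collider case, let $v=(m,0)$. The spectral projections converge as $\lambda_m\to0$, and in the limit
$$\gamma_{mj}(0)=b,\quad\gamma_{mj}(1)=0,\quad\gamma_{jm}(1)=b^2,\quad\gamma_{jj}(1)=b\,\gamma_{jj}(0).$$
Each of these values is carried by a single mode, so the twist preserves its modulus.

In all cases the limiting matrix satisfies $\Sigma=I+O(b)$ and $|\Sigma_{aw}|\ge b$ for $a\in A$, uniformly over twists. In the collider case, $\Sigma_{wv}$ is the only nonzero off-diagonal entry in column $v$. Therefore
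$$\Sigma_{uv}-\Sigma_{uC}\Sigma_{CC}^{-1}\Sigma_{Cv}=\begin{cases}\Sigma_{uv}+O(b^2)&\text{in the adjacent case},\\-\Sigma_{uw}\Sigma_{wv}+O(b^3)&\text{in the collider case}.\end{cases}$$
For small $b$ this is nonzero, which contradicts (14). □

### F. Proof of Theorem 1

Apply Lemma 4, for all twists, to the identities (7), (11) and (14), and to (5) with $f$ an indicator, as appropriate to the class and to $L$. Let $\mathcal N$ be the union of the resulting null set and those of Lemmas 2 and 7. It does not depend on the schedule.

Fix $\theta\notin\mathcal N$, a schedule, and a candidate. Lemma 3 assigns a twist to the candidate. By Lemma 4, this twist satisfies each listed identity that holds at $\theta$.

If $L\ge2$, Lemmas 3 and 5 show that a discrete candidate has the true law. For a linear candidate, Lemma 6 and (6) give the covariances of $\epsilon_j^{\,t-k_j}x_j[t]$. This proves part 2. Sign changes preserve conditional independence, so by Lemma 7 the candidate satisfies no excluded statement.

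If $L=1$, Lemmas 8 and 9 show that the candidate satisfies no excluded statement. In both cases Lemma 1 gives part 1.

A process of order less than $L$ has a representation with singular $P'$. Lemma 3 rules this out, which proves part 3.

Finally, by (2) and (4), equality of measured laws is a countable system of polynomial equations in $(\pi,P,\pi',P')$ or $(\Gamma,P,\Gamma',P')$. By Hilbert's basis theorem, finitely many of them imply the rest. Taking $T$ to be the largest time they involve proves part 4. □

## VI. EXAMPLES AND ESTIMATION

### A. Causal Aliasing

The first example explains why Algorithm 1 asks whether *some* candidate satisfies a statement.

**Example 1.** Two independent stationary binary chains have transition kernel
$$\prod_{j=0}^1\pi_j(y_j)\big(1+a_jg_j(x_j)g_j(y_j)\big),$$
where $g_j$ has mean zero and variance one. Expand the product and reverse the sign of the $a_0a_1$ term. For small nonzero $a_0,a_1$, the result is a positive kernel with the same square, and it couples the two variables. So when only even times are measured, candidates with spurious links exist on an open set of parameters.

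A single variable without self-dependence can defeat identification.

**Example 2.** Let $x_0$ be Gaussian white noise of variance $s$, and compare
$$x_1[t]=a\,x_1[t-1]+b\,x_0[t]+\nu[t],\qquad x_1[t]=a\,x_1[t-1]+ab\,x_0[t-1]+\nu'[t].$$
Take $0<|a|<1$, $b\ne0$, and $\operatorname{Var}\nu'=\operatorname{Var}\nu+b^2(1-a^2)s$. All covariances agree except that of $x_0[t]$ with $x_1[t]$. If the sensors never report together, an instantaneous link cannot be told from a lagged one. This happens on an open set of parameters for each structure.

The exceptional set is also needed.

**Example 3.** As in an example of [9], take memory one and
$$P=\begin{pmatrix}a&0\\c&-a\end{pmatrix},$$
with $0<|a|<1$ and small $c\ne0$. Choose the noise variances so that both variables have variance one. Since $P^2=a^2I$, the law at even times is unchanged when the variables are exchanged. The direction of the lagged link is lost.

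### B. Estimation from One Trajectory

**Corollary 1.1.** *In the discrete class, let $\mathcal G$ be self-dependent with known memory $L$, let $\theta\notin\mathcal N$, and let the schedule be periodic. There is an estimator, based on one trajectory, that almost surely equals $\mathcal G^*$ for all sufficiently long records.*

*Proof.* Let $\tau$ be a common period, and let $\mu$ be the law of the measurements in $[0,T]$. Let $\widehat\mu_n$ be their empirical law over the windows $[s\tau,s\tau+T]$, $s\in[n]$. The law of the iterated logarithm for finite ergodic Markov chains gives $\|\widehat\mu_n-\mu\|=o(n^{-1/3})$ almost surely.

For a statement $\sigma$, let $\mathcal K_\sigma$ be the set of such laws generated by stationary chains of order at most $L$ that satisfy $\sigma$. It is the continuous image of a compact set of pairs $(\pi',P')$, so it is compact. By Theorem 1(4), $\sigma$ is tenable exactly when $\mu\in\mathcal K_\sigma$.

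Declare $\sigma$ tenable when $\operatorname{dist}(\widehat\mu_n,\mathcal K_\sigma)\le n^{-1/3}$. Almost surely, all of these finitely many decisions are eventually correct. Algorithm 1 then returns $\mathcal G^*$. □

### C. Discussion

Because $\mathcal N$ does not depend on the schedule, Theorem 1 also applies conditionally to random schedules that are independent of the system. Packet loss is an example, provided that timestamps are kept and every sensor gets through infinitely often.

Theorem 1 is an identifiability result. Deciding tenability is a finite problem in polynomial equations and inequalities, but we claim no efficient procedure for it. We also give no bound on $T$ or on the number of samples required.

## VII. CONCLUSION

For almost every self-dependent discrete or linear Gaussian CDG of finite memory, measuring each variable infinitely often identifies as much structure as Inductive Causation obtains from complete data. Within these classes, this extends the main theorem of [1] to the periodic and nonuniform schedules left open there. Variables that are never measured, variables with unequal memory lengths, and nonlinear dynamics on continuous state spaces are not covered.
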